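# PAC-Bayesian Generalization Bounds for Density Estimation over Large Domains with Application to Co-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the cardinality $k$ of the domain, which enters the PAC-Bayesian bound for density estimation of Seldin and Tishby and its later refinements linearly, can largely be replaced by an effective cardinality of the posterior. With no further assumptions, the remaining dependence is of order $\sqrt k$, up to a logarithm. For hypotheses with comparable marginals and no very rare symbols it is polylogarithmic, and one logarithm is unavoidable. We also prove a bound in which the cardinality does not appear. It covers continuous domains, and for stochastic hypotheses on finite domains it strictly improves the bound of Adams, Shawe-Taylor and Guedj.

As an application we obtain a bound for soft co-clustering that can be informative with far fewer samples than grid cells.

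## 1 Introduction

PAC-Bayesian analysis (McAllester, 1999) charges a learner for the divergence of its posterior from a prior. In density estimation there is a second charge, for the size of the domain. This work is about reducing that second charge.

Let $S=(Z_1,\dots,Z_N)$ be an i.i.d. sample from an unknown distribution $\mu$ on $\mathcal Z$. A hypothesis is a channel $h(\cdot|z)$ from $\mathcal Z$ to a domain $\mathcal X$. It defines a true and an empirical distribution,
$$p_h=\mathbb E\,h(\cdot|Z),\qquad \hat p_h=\frac1N\sum_i h(\cdot|Z_i).$$
A posterior $Q$ defines the averaged channel $h_Q=\mathbb E_{Q(h)}h$, whose true and empirical distributions are $p_Q$ and $\hat p_Q$. All spaces are standard Borel and all channels are jointly measurable in $(h,z)$. When $\mathcal X$ is finite we write
$$k=|\mathcal X|\ge2,\qquad L=\ln(1+Nk)>1 .$$
Our starting point is the main theorem of Seldin and Tishby (2009), in the formulation of Seldin and Tishby (2010).

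**Theorem 1** (Seldin and Tishby). *Let $P$ be a prior over deterministic hypotheses. With probability at least $1-\delta$, for all $Q$:*
$$D(\hat p_Q\|p_Q)\le\frac{D(Q\|P)+(k-1)\ln(N+1)-\ln\delta}{N}.\tag{1}$$

A closely related inequality appears in Seeger (2003). Adams et al. (2024) allowed stochastic hypotheses and replaced $(N+1)^{k-1}$ by the exact exponential moment $\xi(N,k)$ of the multinomial divergence. For fixed $k$ this halves the coefficient of $\ln N$, as Maurer (2004) had done for $k=2$. The moment bounds of Agrawal (2020) and Guo and Richardson (2021) allow $\ln N$ to be traded for a larger coefficient on $D(Q\|P)$. None of these bounds tends to zero unless $N\gg k$.

We measure the size of a channel by the following quantities:
$$d(h)=\mathbb E\,\chi^2\big(h(\cdot|Z)\,\|\,p_h\big),\qquad \kappa(h)=\sum_x\sup_z h(x|z),\qquad \hat\kappa(h)=\sum_x\max_{i\le N}h(x|Z_i).$$
Here $d$ is the $\chi^2$-information and $\ln\kappa$ is the maximal leakage (Issa et al., 2020). They satisfy
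$$d(h)+1=\sum_x\frac{\mathbb E\,h(x|Z)^2}{p_h(x)}\le\kappa(h)\le k,\qquad 1\le\hat\kappa(h)\le\kappa(h),\tag{2}$$
where $0/0=0$ throughout. We write $d(Q),\kappa(Q),\hat\kappa(Q)$ for their values at $h_Q$. Averaging can reduce them drastically. Every shift of a group of order $k$ has $\kappa=k$, whereas the uniform posterior on a subgroup of index two has $\kappa(Q)=2$.

For a fixed $Q$, the natural scale of $D(\hat p_Q\|p_Q)$ is $d(Q)/N$. The usual proof of (1) cannot see this, because it passes from $Q$ to individual hypotheses by convexity. Our main results, Theorems 5 and 6, retain the benefit of averaging uniformly over $Q$, and they apply in the original setting of Theorem 1. For example, when $\hat\kappa(Q)$ and $D(Q\|P)$ are bounded, Theorem 5 reduces the required sample size from order $k$ to order $\sqrt k\ln k$. Theorem 4 extends the bound of Adams et al. to arbitrary domains.

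For a single fixed channel, the divergence $D(\hat p_h\|p_h)$ has been studied in soft covering (Cuff, 2015) and for Gaussian smoothing (Goldfeld et al., 2020; Sreekumar and Kato, 2025). Goldfeld et al. bound its expectation through the $\chi^2$-information. Higgs and Shawe-Taylor (2010) gave a PAC-Bayesian analysis of continuous density estimation for a loss based on kernel moments instead of the KL-divergence.

## 2 The Law of Large Numbers for Channels

We begin with one channel on an arbitrary domain, and assume $d(h)<\infty$. Let $\ell_z$ be the density of $h(\cdot|z)$ with respect to $p_h$, and put $\psi_z=\ell_z-1\in L^2(p_h)$. Then $\mathbb E\psi_Z=0$, and the covariance operator $\Sigma=\mathbb E\,\psi_Z\otimes\psi_Z$ has trace $d(h)$. If $X\sim h(\cdot|Z)$, then $\langle\Sigma f,f\rangle=\operatorname{Var}\mathbb E[f(X)|Z]\le\|f\|^2$. Hence the eigenvalues $\lambda_1,\lambda_2,\dots$ of $\Sigma$ lie in $[0,1]$. Define
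$$a_m=\prod_{i=0}^{m-1}\Big(1-\frac iN\Big)_+,\qquad \Lambda_m=\sum_{j_1\le\dots\le j_m}\lambda_{j_1}\cdots\lambda_{j_m},\qquad \Xi_N(h)=\sum_{m=0}^Na_m\Lambda_m ,$$
with $a_0=\Lambda_0=1$.

**Theorem 2.** *We have*
$$\mathbb E\,e^{ND(\hat p_h\|p_h)}\le\Xi_N(h),\tag{3}$$
*with equality if $h$ is deterministic. Moreover,*
$$\ln\Xi_N(h)\le\sum_j\ln\min\Big\{\frac1{1-\lambda_j},\,2\sqrt N\Big\}\le d(h)\ln(2e\sqrt N).\tag{4}$$

*Proof.* The density of $\hat p_h$ is $w=\frac1N\sum_j\ell_{Z_j}$. By Jensen's inequality,
$$ND(\hat p_h\|p_h)=\sum_i\int\ell_{Z_i}\ln w\,dp_h\le\sum_i\ln\langle\ell_{Z_i},w\rangle ,$$
with equality for deterministic $h$. Since $\langle\ell_z,\ell_{z'}\rangle=1+\langle\psi_z,\psi_{z'}\rangle$,
$$e^{ND(\hat p_h\|p_h)}\le\prod_i\Big(1+\frac1N\sum_j\langle\psi_{Z_i},\psi_{Z_j}\rangle\Big)=\sum_{I\subseteq[N]}N^{-|I|}\sum_{\pi:I\to[N]}\prod_{i\in I}\langle\psi_{Z_i},\psi_{Z_{\pi(i)}}\rangle .$$

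Call $i\in I$ a leaf if $i\notin\pi(I)$. The variable $Z_i$ of a leaf occurs in exactly one factor. Given the other variables, this factor has mean zero and is at least $-1$, so its absolute mean is at most 2. Deleting leaves repeatedly leaves a permutation of a set $I'$, and the remaining product is at most $\prod_{i\in I'}\|\psi_{Z_i}\|^2$ in absolute value. Thus every term is integrable, and every term with a leaf has expectation zero.

The terms without leaves are the permutations of $I$. A cycle of length $c$ contributes $\operatorname{tr}\Sigma^c$ to the expectation. Apply the exponential formula for permutations to the identity $\sum_m\Lambda_mt^m=\exp(\sum_ct^c\operatorname{tr}\Sigma^c/c)$. It shows that the permutations of an $m$-element set contribute $m!\Lambda_m$ in total. As $\binom Nm N^{-m}m!=a_m$, we obtain (3).

For (4), the inequality $a_{m+m'}\le a_ma_{m'}$ gives $\Xi_N(h)\le\prod_j\sum_ma_m\lambda_j^m$. The $j$-th factor is at most $1/(1-\lambda_j)$, and also at most $\sum_ma_m$. Let $Y\ge1$ be an integer variable with $\Pr\{Y\ge m\}=a_m$. Since $ma_m=N(a_m-a_{m+1})$, we have $\mathbb E\,Y(Y+1)=2\sum_mma_m=2N$. Therefore
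$$\Big(\sum_{m\ge0}a_m\Big)^2=(1+\mathbb EY)^2\le2\,\mathbb E\,Y(Y+1)=4N .$$
Finally, $\ln\min\{1/(1-t),c\}\le t\ln(ec)$ for $t\in[0,1]$ and $c\ge1$. At $t=1-1/c$ this is the inequality $\ln c\le c-1$. It follows for smaller $t$ by convexity and for larger $t$ by monotonicity. $\square$

Consider the channel that reveals a $k$-valued input of full support with probability $t$ and erases it otherwise. It has $k-1$ eigenvalues equal to $t$, and (3) becomes the polynomial bound of Guo and Richardson (2021). In this case our Jensen step is that of Agrawal (2020). The product $\prod_j(1-\lambda_j)^{-1}$, and its estimation by the $\chi^2$-information, also occur in the work of Han and Niles-Weed (2024) on permutation mixtures.

On a finite domain, the central limit theorem shows that $2ND(\hat p_h\|p_h)$ converges in law to $\sum_j\lambda_jG_j^2$, where the $G_j$ are independent standard normals. This limit has mean $d(h)$. Fatou's lemma gives $\liminf_N\mathbb Ee^{ND(\hat p_h\|p_h)}\ge\prod_j(1-\lambda_j)^{-1/2}$. So when all $\lambda_j<1$, the first bound in (4) is asymptotically within a factor of two of the logarithm of the true moment.

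We also need a version whose penalty is observable and has no denominators. It uses the sequential estimates of universal coding (Krichevsky and Trofimov, 1981).

**Theorem 3.** *On a finite domain,*
$$\mathbb E\exp\big\{ND(\hat p_h\|p_h)-(\hat\kappa(h)+1)L\big\}\le1.\tag{5}$$

*Proof.* Let $c_i(x)=\sum_{j\le i}h(x|Z_j)$ and $q_i(x)=(c_{i-1}(x)+1/k)/i$. Then $q_i$ is a distribution determined by $Z_1,\dots,Z_{i-1}$. Put
$$U=\sum_i\sum_xh(x|Z_i)\ln\frac{q_i(x)}{p_h(x)} .$$
By Jensen's inequality, the exponential of the $i$-th summand has conditional mean at most $\sum_xq_i(x)=1$. Hence $\mathbb Ee^U\le1$. For every $x$,
$$c_N(x)\ln c_N(x)-c_N(x)=\int_0^{c_N(x)}\ln t\,dt\le\sum_ih(x|Z_i)\ln\big(c_i(x)+1/k\big).$$
It follows that
$$ND(\hat p_h\|p_h)-U\le\sum_x\sum_ih(x|Z_i)\ln\frac{c_i(x)+1/k}{c_{i-1}(x)+1/k}+\ln\frac{N!\,e^N}{N^N}.$$
Bound $h(x|Z_i)$ by its maximum over $i$. The sum over $i$ then telescopes, so the double sum is at most $\hat\kappa(h)L$. The last term is at most $\ln(e\sqrt N)\le\ln(1+2N)\le L$. $\square$

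## 3 PAC-Bayesian Generalization Bounds for Density Estimation

We now let the posterior depend on the sample. We use the change of measure inequality
$$\mathbb E_Qf\le D(Q\|P)+\ln\mathbb E_Pe^f.\tag{6}$$
In the proofs we write $K=D(Q\|P)$, which may be assumed finite.

### 3.1 Arbitrary Domains

**Theorem 4.** *Let $P$ be a prior over channels with $d(h)<\infty$ on an arbitrary domain. With probability at least $1-\delta$, for all $Q$:*
$$D(\hat p_Q\|p_Q)\le\frac{D(Q\|P)+\mathbb E_{Q(h)}\ln\Xi_N(h)-\ln\delta}{N}.\tag{7}$$

*Proof.* Let $f(h)=ND(\hat p_h\|p_h)-\ln\Xi_N(h)$. By Theorem 2 and Markov's inequality, $\mathbb E_Pe^f\le1/\delta$ with probability at least $1-\delta$. Now apply (6) and the joint convexity of the divergence. $\square$

On a finite domain $\Sigma$ annihilates constants, so at most $k-1$ eigenvalues are nonzero. When all $k-1$ equal one, the equality case of Theorem 2 identifies $\Xi_N(h)$ with $\xi(N,k)$. Thus $\Xi_N(h)\le\xi(N,k)$, and by (2) the inequality is strict unless $h$ is almost surely deterministic. If the eigenvalues stay away from one, the $\ln N$ term disappears.

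The inequality $d(h)+1\le\kappa(h)$ also holds for densities, with an integral in place of the sum, and it gives a computable form of (7). For a Gaussian kernel of bandwidth $\tau$ and data in $[0,1]^r$, we have $\kappa(h)=(1+1/(\tau\sqrt{2\pi}))^r$.

### 3.2 Square-Root Dependence on the Cardinality

Theorem 4 charges each hypothesis separately. The next bound charges the averaged channel, so it can gain even when every hypothesis is deterministic.

**Theorem 5.** *Let $P$ be any prior over channels on a finite domain. With probability at least $1-\delta$, for all $Q$:*
$$D(\hat p_Q\|p_Q)\le\frac{D(Q\|P)+4L\Big(\hat\kappa(Q)+\sqrt{k\min\{k,\,D(Q\|P)+1\}}\Big)-\ln\delta}{N}.\tag{8}$$

*Proof.* We replace $h_Q$ by a committee $\bar h=\frac1s\sum_{a=1}^sh_a$ of independent draws from $Q$. This is Maurey's empirical method (Pisier, 1981), which Langford et al. (2001) used in PAC-Bayesian margin bounds. For a finite set $T\subseteq\mathcal Z$ let $\kappa_T(h)=\sum_x\max_{z\in T}h(x|z)$.

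**Lemma 1.** $\ \mathbb E\,\kappa_T(\bar h)\le\big(\sqrt{\kappa_T(h_Q)}+\sqrt{k\ln|T|/s}\,\big)^2$.

*Proof of Lemma 1.* For $0<t<1$ we have $\mathbb Ee^{ts\bar h(x|z)}\le\exp\{s(e^t-1)h_Q(x|z)\}$ and $e^t-1\le t/(1-t)$. Bounding a maximum of exponentials by their sum gives
$$\mathbb E\max_{z\in T}\bar h(x|z)\le\frac{\ln|T|}{ts}+\frac{\max_{z\in T}h_Q(x|z)}{1-t}.$$
Sum over $x$ and take the infimum over $t$. $\square$

For each $s\ge1$, apply Theorem 3 to committees, and then Markov's inequality with prior $P^{\otimes s}$ and failure probability $2^{-s}\delta$. By (6) and convexity, with probability at least $1-\delta$, for all $s$ and $Q$,
$$ND(\hat p_Q\|p_Q)\le s(K+1)+\big(\mathbb E_{Q^{\otimes s}}\hat\kappa(\bar h)+1\big)L-\ln\delta .$$
If $K+1\ge k$, take $s=1$ and use $\hat\kappa(\bar h)\le k$. Otherwise take $s=\lceil L\sqrt{2k/(K+1)}\,\rceil$. Lemma 1 gives $\mathbb E\hat\kappa(\bar h)\le2\hat\kappa(Q)+2kL/s$, so the right-hand side is at most
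$$K+1+(2\hat\kappa(Q)+1)L+2L\sqrt{2k(K+1)}-\ln\delta .$$
In both cases (8) follows from $L\ge1$ and $\hat\kappa(Q)\ge1$. $\square$

The right-hand side of (8) is computable from the sample and the posterior.

### 3.3 Polylogarithmic Dependence on the Cardinality

The square root can be removed when the hypotheses have comparable marginals. Fix $b\ge1$. Given $Q$, call a symbol $x$ *regular for $h$* if
$$p_Q(x)/b\le p_h(x)\le b\,p_Q(x)\qquad\text{and}\qquad p_Q(x)\ge\frac1{bN}.$$
Let $u_b(Q)$ be the expected number of symbols that are not regular for $h\sim Q$.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $P$ be any prior over channels on a finite domain, and fix $b\ge1$. With probability at least $1-\delta$, for all $Q$:*
$$D(\hat p_Q\|p_Q)\le Cb^2L^3\,\frac{d(Q)+u_b(Q)+L^2\big(D(Q\|P)+1\big)-\ln\delta}{N}.\tag{9}$$
*If $N\ge k$ and every $p_h(x)$ is within a factor $\sqrt b$ of $1/k$, then $u_b(Q)=0$ for all $Q$.*

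The last condition holds for any class of partitions into $k$ cells of roughly equal probability. For such a class at $N=k$, the bound is $(d(Q)+D(Q\|P)+1)/N$ up to logarithms, while the earlier bounds do not tend to zero.

*Proof.* The last assertion follows from the definition. For (9) we use committees of increasing size to locate the large singular directions of the averaged channel. Combining Maurey's method with chaining is familiar from restricted isometry estimates (Rudelson and Vershynin, 2008; Krahmer et al., 2014). Chaining was combined with PAC-Bayesian analysis by Audibert and Bousquet (2007). Below, $C$ denotes absolute constants that may change between lines, and $u=u_b(Q)$.

*Step 1: definitions.* Let $S'=(Z_1',\dots,Z_N')$ be an independent copy of $S$, and put $\beta=2b^2$. For hypotheses $g,h$ define
$$B_h(i,x)=h(x|Z_i)-h(x|Z_i'),\qquad n_h(x)=\sum_i\big[h(x|Z_i)+h(x|Z_i')\big],$$
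$$R_{g,h}=\{x:p_h(x)+1/N\le\beta p_g(x)\},\qquad O_h=\{x:n_h(x)>4L(Np_h(x)+1)\},$$
and $G_{g,h}=R_{g,h}\setminus O_h$. A symbol that is regular for both $g$ and $h$ belongs to $R_{g,h}$. Hence, for independent $g,h\sim Q$,
$$\mathbb E_{g,h}|\mathcal X\setminus R_{g,h}|\le2u.\tag{10}$$
Every row of $B_h$ has $\ell_1$-norm at most 2, so the Cauchy–Schwarz inequality gives
$$\|B_h\theta\|^2\le2\sum_xn_h(x)\theta_x^2\qquad\text{for all }\theta\in\mathbb R^k.\tag{11}$$

Let $A_{g,h}$ be the $N\times k$ matrix whose column $x$ is $B_h(\cdot,x)/\sqrt{8\beta LNp_g(x)}$ for $x\in G_{g,h}$, and zero otherwise. On $G_{g,h}$ we have $n_h(x)\le4\beta LNp_g(x)$. By (11), the operator norm satisfies $\|A_{g,h}\|\le1$.

We use two kinds of orthogonal projections in $\mathbb R^N$. The first, $\Pi_{g,h}$, projects onto the span of the columns $B_h(\cdot,x)$ with $x\notin G_{g,h}$. For the second, let $J=\lceil\log_4N\rceil\le\min\{N,2L\}$ and $s_j=4^j\lceil6L\rceil$. Given $g,h_1,h_2,\dots$, put
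$$\bar A_j=\frac1{s_j}\sum_{a\le s_j}A_{g,h_a},\qquad1\le j\le J.$$
Let $V_j$ be the span of the left singular vectors of $\bar A_j$ with singular value greater than $2\cdot2^{-j}$. Let $\Pi_j$ project onto $V_1+\dots+V_j$, and set $\Pi_0=0$. None of these matrices depends on $Q$.

*Step 2: exponential moments.* Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector and let $\ln_+=\max\{\ln,0\}$. For hypotheses $g,h,h'$ put
$$\varphi(z)=\sum_{x\in R_{g,h}\cap R_{g,h'}}\frac{h(x|z)h'(x|z)}{\beta Np_g(x)} .$$
The denominators are at least one, so $0\le\varphi\le1$. Consider the following $J+4$ nonnegative statistics:
$$f_1(h)=N\sum_x\hat p_h(x)\ln_+\frac{e^{-L}}{p_h(x)},\qquad f_2(h)=|O_h|,$$
$$f_3(g,h,h')=\Big[\sum_i\big(\varphi(Z_i)+\varphi(Z_i')\big)-4N\,\mathbb E\varphi(Z)\Big]_+,$$
$$f_\Pi=\big[\tfrac14\|\Pi\mathbf 1\|^2-\operatorname{rank}\Pi\big]_+\qquad\text{for }\Pi=\Pi_{g,h},\Pi_1,\dots,\Pi_J .$$

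**Lemma 2.** *For fixed hypotheses, each of these statistics satisfies $\mathbb E_{S,S'}e^f\le e$.*

*Proof of Lemma 2.* By Jensen's inequality and independence,
$$\mathbb Ee^{f_1}\le\Big(\sum_x\max\{p_h(x),e^{-L}\}\Big)^N\le(1+1/N)^N\le e .$$

Any $Y\in[0,1]$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$. Together with $e^{[t]_+}\le1+e^t$, this gives $\mathbb Ee^{f_3}\le2$. For $T\subseteq\mathcal X$ it also gives $\mathbb E\exp\sum_{x\in T}n_h(x)\le e^{4Np_h(T)}$. By Markov's inequality, $\Pr\{T\subseteq O_h\}\le e^{-4L|T|}$. Hence
$$\mathbb Ee^{f_2}=\sum_T(e-1)^{|T|}\Pr\{T\subseteq O_h\}\le(1+2e^{-4L})^k\le e .$$

For the projections, take a uniformly random $\epsilon\in\{\pm1\}^N$ and exchange $Z_i$ with $Z_i'$ whenever $\epsilon_i=-1$. This preserves the law of $(S,S')$ and leaves $n_h$ and $G_{g,h}$ unchanged. It multiplies $B_h$ and $A_{g,h}$ on the left by $\operatorname{diag}(\epsilon)$, and so it turns $\|\Pi\mathbf 1\|$ into $\|\Pi\epsilon\|$. For a standard normal vector $\gamma$,
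$$\mathbb E_\epsilon e^{\|\Pi\epsilon\|^2/4}=\mathbb E_\gamma\mathbb E_\epsilon e^{\langle\epsilon,\Pi\gamma\rangle/\sqrt2}\le\mathbb E_\gamma e^{\|\Pi\gamma\|^2/4}=2^{\operatorname{rank}\Pi/2}.$$
Thus $\mathbb Ee^{f_\Pi}\le2$. $\square$

Let $W=\ln\sum_f\mathbb E_Pe^f\ge0$, where the hypotheses entering each statistic are drawn independently from $P$. By (6), a statistic that involves $s$ hypotheses satisfies
$$\mathbb E_{Q^{\otimes s}}f\le sK+W\qquad\text{for all }Q.\tag{12}$$
By Lemma 2 and the inequalities of Jensen and Markov, with probability at least $1-\delta$ over $S$,
$$\mathbb E_{S'}W\le\ln\mathbb E_{S'}e^W\le\ln\frac{e(J+4)}\delta.\tag{13}$$
Fix such an $S$ and any $Q$. From now on all hypotheses are drawn independently from $Q$.

*Step 3: reduction to quadratic forms.* For $s,t\ge0$,
$$s\ln\frac st-s+t\le4L\frac{(s-t)^2}{s+t}+s\ln_+\frac{se^{-L}}t .$$
Indeed, if $s\le3t$, the left side is at most $(s-t)^2/t\le4(s-t)^2/(s+t)$. If $s>3t$, it is at most $Ls+s\ln_+(se^{-L}/t)$, and $s\le3(s-t)^2/(s+t)$.

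The last term of this inequality is jointly convex in $(s,t)$. Summing over $x$, using $\hat p_h(x)\le1$, and applying (12) to $f_1$, we get
$$ND(\hat p_Q\|p_Q)\le4L\Delta+K+\mathbb E_{S'}W,\qquad\Delta=N\sum_x\frac{(\hat p_Q(x)-p_Q(x))^2}{\hat p_Q(x)+p_Q(x)}.\tag{14}$$

Let $y_h=B_h^\top\mathbf 1$ and $A_g=\mathbb E_hA_{g,h}$. Then
$$N(\hat p_Q-p_Q)=\mathbb E_{S'}\mathbb E_hy_h,\qquad N(\hat p_Q+p_Q)=\mathbb E_{S'}\mathbb E_hn_h\ge\mathbb E_gNp_g .$$
Split $y_h$ into its parts outside and inside $G_{g,h}$. The joint convexity of $(y,n)\mapsto y^2/n$, followed by (11), gives
$$\begin{aligned}\Delta&\le2\,\mathbb E_{S'}\mathbb E_{g,h}\sum_{x\notin G_{g,h}}\frac{y_h(x)^2}{n_h(x)}+2\,\mathbb E_{S'}\mathbb E_g\sum_x\frac{\big(\mathbb E_h\,y_h(x)1\{x\in G_{g,h}\}\big)^2}{Np_g(x)}\\&\le4\,\mathbb E_{S'}\mathbb E_{g,h}\|\Pi_{g,h}\mathbf 1\|^2+16\beta L\,\mathbb E_{S'}\mathbb E_g\|A_g^\top\mathbf 1\|^2.\end{aligned}\tag{15}$$
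The rank of $\Pi_{g,h}$ is at most $|\mathcal X\setminus R_{g,h}|+|O_h|$. By (10) and (12),
$$\mathbb E_{g,h}\|\Pi_{g,h}\mathbf 1\|^2\le4(2u+3K+2W).\tag{16}$$

*Step 4: the Frobenius norm of $A_g$.* Let $F_g=\|A_g\|_F^2$ and $v_x(z)=\mathbb E_h\,h(x|z)1\{x\in R_{g,h}\}$. Since $(s-t)^2\le s^2+t^2$ for nonnegative $s,t$,
$$F_g\le\sum_{i,x}\frac{v_x(Z_i)^2+v_x(Z_i')^2}{8\beta LNp_g(x)}=\frac1{8L}\,\mathbb E_{h,h'}\sum_i\big(\varphi(Z_i)+\varphi(Z_i')\big).$$
The corresponding population quantity is
$$N\,\mathbb E_{h,h'}\mathbb E\varphi(Z)=\sum_x\frac{\mathbb E\,v_x(Z)^2}{\beta p_g(x)} .$$
Every summand is at most one, because $v_x\le1$ and $\mathbb Ev_x(Z)\le\beta p_g(x)$. If $x$ is regular for $g$, the summand is also at most $\mathbb E\,h_Q(x|Z)^2/p_Q(x)$. By (2), the mean of the sum over $g$ is therefore at most $d(Q)+1+u$. Applying (12) to $f_3$ yields
$$\mathbb E_gF_g\le\frac{4(d(Q)+1+u)+3K+W}{8L}.\tag{17}$$

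*Step 5: chaining.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $Y_1,\dots,Y_s$ be i.i.d. centered $N\times k$ matrices with $\|Y_a\|\le2$, $\|\mathbb EY_aY_a^\top\|\le1$ and $\|\mathbb EY_a^\top Y_a\|\le1$. Then
$$\Pr\Big\{\Big\|\frac1s\sum_aY_a\Big\|\ge t\Big\}\le(N+k)\exp\Big(-\frac{st^2}{2+4t/3}\Big).$$

Fix $S'$ and $g$. The matrices $Y_a=A_{g,h_a}-A_g$ satisfy these conditions. For $s=s_j$ and $t=2^{-j}$ the bound is at most $(N+k)e^{-2L}\le e^{-L}<1/(2N)$. Hence the event
$$\mathcal E=\{\|\bar A_j-A_g\|\le2^{-j}\text{ for all }1\le j\le J\}$$
has probability at least $1/2$ over $h_1,h_2,\dots$.

On $\mathcal E$, Weyl's inequality shows that $A_g$ has at least $\dim V_j$ singular values greater than $2^{-j}$. Thus $\dim V_j\le4^jF_g$. Also $\|(I-\Pi_j)\bar A_j\|\le2\cdot2^{-j}$ by construction. Consequently, for $0\le j\le J$,
$$\operatorname{rank}\Pi_j\le\tfrac43\,4^jF_g,\qquad\|(I-\Pi_j)A_g\|\le3\cdot2^{-j}.$$
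The projections are nested, so $I=(I-\Pi_J)+\sum_{j=1}^J(I-\Pi_{j-1})\Pi_j$. Since $2^{-J}\sqrt N\le1$, we obtain
$$\|A_g^\top\mathbf 1\|\le3+6\sum_{j=1}^J2^{-j}\|\Pi_j\mathbf 1\| .$$
Apply the Cauchy–Schwarz inequality and $\|\Pi_j\mathbf 1\|^2\le4\operatorname{rank}\Pi_j+4f_{\Pi_j}$. On $\mathcal E$ this gives
$$\|A_g^\top\mathbf 1\|^2\le(J+1)\Big(9+192JF_g+144\sum_{j=1}^J4^{-j}f_{\Pi_j}\Big).$$

The left side does not depend on $h_1,h_2,\dots$. Average over them conditionally on $\mathcal E$, which at most doubles the mean of each nonnegative $f_{\Pi_j}$. Then average over $g$. The statistic $f_{\Pi_j}$ involves $s_j+1\le8L4^j$ hypotheses, so (12) and (17) give
$$\mathbb E_g\|A_g^\top\mathbf 1\|^2\le CL\big(d(Q)+1+u+L^2K+W\big).\tag{18}$$

Substitute (16) and (18) into (15), and the result into (14). This gives
$$ND(\hat p_Q\|p_Q)\le Cb^2L^3\big(d(Q)+1+u+L^2K+\mathbb E_{S'}W\big),$$
and (13) completes the proof. $\square$

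The limit law in Section 2 shows that the term $d(Q)$ is needed even for a fixed posterior. We next show that the logarithmic factors in (9) cannot all be removed. The construction adapts the standard example showing that a logarithmic number of generators is needed in the theorem of Alon and Roichman (1994).

**Theorem 7.** *There is an absolute constant $t_0$ such that, for all integers $r\ge1$ and $t\ge t_0$, there is a problem with $k=r2^t$, deterministic hypotheses and uniform marginals $p_h$ with the following property. For all sufficiently large $N$, with probability at least $0.9$, some $Q$ satisfies*
$$D(Q\|P)=r\ln2,\qquad d(Q)=2r-1,\qquad u_1(Q)=0,\qquad D(\hat p_Q\|p_Q)\ge\frac{r\log_2(k/r)}{4N}.$$

*Proof.* Let $\mu$ be uniform on $\mathcal Z=\mathcal X=[r]\times\mathbb F_2^t$. For $\sigma\in(\mathbb F_2^t)^r$ let $h_\sigma(a,y)=(a,y+\sigma_a)$, and let $P$ be uniform. Given nonzero vectors $v_1,\dots,v_r$, let $Q$ be $P$ conditioned on $\langle v_a,\sigma_a\rangle=0$ for all $a$. The channel $h_Q$ preserves the pair $(a,\langle v_a,y\rangle)$ and is otherwise uniform. This gives the first three assertions for $N\ge k$.

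Let $N_a$ be the number of sample points in block $a$, and let $T_{a,v}$ be the sum of $(-1)^{\langle v,y\rangle}$ over those points. The chain rule and Pinsker's inequality give
$$ND(\hat p_Q\|p_Q)\ge\sum_a\frac{T_{a,v_a}^2}{2N_a}.$$
As $N\to\infty$, the variables $T_{a,v}/\sqrt{N_a}$ with $v\ne0$ converge jointly to independent standard normals. A standard normal $G$ has $\Pr\{G^2>t\}=e^{-t/2+o(t)}$, and there are $2^t-1$ choices of $v$. So for $t\ge t_0$ and large $N$, each block has some $v_a$ with $T_{a,v_a}^2/N_a>t$ with probability at least $0.95$. By Markov's inequality, at least half of the blocks do so with probability at least $0.9$. The sum is then at least $rt/4$. $\square$

## 4 Smoothing

Our bounds become log-loss guarantees through the smoothing argument of Seldin and Tishby (2009), which we recall. Suppose that the domain is finite and $D(\hat p_Q\|p_Q)\le\varepsilon$. For $0<\gamma<1$ let $q_Q=(1-\gamma)\hat p_Q+\gamma/k$. The function $-\ln q_Q$ takes values in $[0,\ln(k/\gamma)]$, and the total variation distance between $\hat p_Q$ and $p_Q$ is at most $\sqrt{\varepsilon/2}$. Writing $H$ for entropy, we get
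$$-\mathbb E_{p_Q}\ln q_Q\le H(\hat p_Q)-\ln(1-\gamma)+\sqrt{\varepsilon/2}\,\ln(k/\gamma).$$
Smoothing costs only a logarithm of $k$, so the gains of Theorems 5 and 6 carry over to prediction.

## 5 Generalization Bound for Grid Clustering

Let $\mathcal Z=\mathcal X_1\times\dots\times\mathcal X_r$ with $|\mathcal X_i|=n_i$, and fix the numbers of clusters $m_1,\dots,m_r$. A soft grid clustering $Q=\{q_i(c|x)\}_{i=1}^r$ is a product channel into a grid of $M=\prod_im_i$ cells. Co-clustering is the case $r=2$. Let $I_U(X_i;C_i)$ be the mutual information of $q_i$ under a uniform input, and put
$$\Gamma_i=n_iI_U(X_i;C_i)+(m_i-1)\ln(n_i+1),\qquad\kappa_i=\sum_c\max_xq_i(c|x).$$
The bound of Seldin and Tishby (2009, Theorem 6) for the distribution over cells contains the term $(M-1)\ln(N+1)$. We replace $M$ by a product of effective cardinalities.

**Theorem 8.** *With probability at least $1-\delta$, for all soft grid clusterings $Q$ and all positive integers $s_1,\dots,s_r$:*
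$$D(\hat p_Q\|p_Q)\le\frac{\sum_is_i(\Gamma_i+\ln2)+\big(\prod_i\tilde\kappa_i-1\big)\ln(2e\sqrt N)-\ln\delta}{N},$$
*where $\tilde\kappa_i=\min\big\{m_i,\ \big(\sqrt{\kappa_i}+\sqrt{m_i\ln n_i/s_i}\,\big)^2\big\}$.*

*Proof.* Following Seldin and Tishby, define a prior $P_i$ on hard assignments $\mathcal X_i\to[m_i]$ in two stages. First choose uniformly among the at most $(n_i+1)^{m_i-1}$ vectors $\nu$ of cluster proportions. Then choose uniformly among the at most $e^{n_iH(\nu)}$ assignments with these proportions.

Let $Q_i$ assign each $x$ independently according to $q_i(\cdot|x)$. By the concavity of entropy,
$$D(Q_i\|P_i)\le(m_i-1)\ln(n_i+1)+n_i\,\mathbb E_{Q_i}H(\nu)-\sum_xH(q_i(\cdot|x))\le\Gamma_i .$$

Take as hypotheses the product channels $h=\bar h_1\otimes\dots\otimes\bar h_r$, where $\bar h_i$ is a committee of hard assignments. Independently for each $i$, the prior chooses the committee size $s$ with probability $2^{-s}$ and draws the members from $P_i$. The posterior draws $s_i$ members from $Q_i$. Its averaged channel is $\bigotimes_iq_i$, and its divergence from the prior is at most $\sum_is_i(\Gamma_i+\ln2)$.

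By (2), $d(h)+1\le\kappa(h)=\prod_i\kappa(\bar h_i)$. By independence and Lemma 1, the posterior mean of this product is at most $\prod_i\tilde\kappa_i$. The result follows from Theorem 4 and (4). $\square$

The choice $s_i=1$ gives a bound of the original form. For an example of the gain, fix $r\ge2$ and $\delta$, let $n_i=m_i=n$, and suppose that the $\kappa_i$ are bounded. With $s_i=\lceil n^{(r-1)/(r+1)}\rceil$, the numerator has order $n^{2r/(r+1)}$ up to logarithms, instead of $n^r$. For co-clustering this is $n^{4/3}$ instead of $n^2$.

## 6 Discussion

We have shown that averaging over the posterior reduces the effective size of the domain, and that the reduction can be certified uniformly over posteriors. Theorem 5 does so with explicit constants and observable quantities. For comparable marginals, Theorem 6 reaches the scale $d(Q)$ of a fixed posterior, up to logarithms and the charge for $D(Q\|P)$. Theorem 4 removes the restriction to finite domains.

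The results have limits. For a posterior concentrated on one deterministic hypothesis of full support, $d(Q)=k-1$, and a term of order $k/N$ is necessary. Theorem 6 depends on the unknown marginals and multiplies $D(Q\|P)$ by a power of $L$. Theorem 7 shows that one logarithm is needed, but we have not determined the optimal power. We have also not determined whether the square root in Theorem 5 is optimal for unrestricted marginals.

## References

R. Adams, J. Shawe-Taylor, and B. Guedj. Controlling multiple errors simultaneously with a PAC-Bayes bound. In *NeurIPS*, 2024.

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020.

N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures and Algorithms*, 1994.

J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 2007.

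P. Cuff. A stronger soft-covering lemma and applications. arXiv:1508.01602, 2015.

Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 2020.

F. R. Guo and T. S. Richardson. Chernoff-type concentration of empirical probabilities in relative entropy. *IEEE Transactions on Information Theory*, 2021.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

M. Higgs and J. Shawe-Taylor. A PAC-Bayes bound for tailored density estimation. In *ALT*, 2010.

I. Issa, A. B. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 2020.

F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics*, 2014.

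R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 1981.

J. Langford, M. Seeger, and N. Megiddo. An improved predictive accuracy bound for averaging classifiers. In *ICML*, 2001.

A. Maurer. A note on the PAC-Bayesian theorem. arXiv:cs/0411099, 2004.

D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 1999.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle*, 1981.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

M. Seeger. *Bayesian Gaussian Process Models: PAC-Bayesian Generalisation Error Bounds and Sparse Approximations*. PhD thesis, University of Edinburgh, 2003.

Y. Seldin and N. Tishby. PAC-Bayesian generalization bound for density estimation with application to co-clustering. In *AISTATS*, 2009.

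Y. Seldin and N. Tishby. PAC-Bayesian analysis of co-clustering and beyond. *Journal of Machine Learning Research*, 2010.

S. Sreekumar and K. Kato. Deviation inequalities for Rényi divergence estimators via variational expression. arXiv:2508.09382, 2025.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
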